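# Which Objectives Make Adam Fail under Heavy Tails? An Exact Criterion and Generic Convergence for Every $p>1$

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradient noise has only a finite $p$-th moment, the worst-case rate of Adam with $\beta_2=1-1/T$ stops being polynomial at $p=6/5$. The objectives that produce this transition change with the horizon $T$, which leaves open what happens when one problem is trained for longer and longer. We study this question for smooth tame objectives that confine the iterates to a box. To each objective we attach a number $\Theta(f)\ge0$, computed from the critical sets of its coordinate slices. For every $p>1$, the limiting expected average squared gradient norm is at most $\Theta(f)$. In the worst case over the noise and the initial state, it equals $\Theta(f)$ for all $p$ near one, and for all $p<6/5$ in dimension two. Hence Adam converges for every tail index if and only if $\Theta(f)=0$. For almost every objective there is no phase transition: the rate is $\mathcal O(T^{-(p-1)/p}\log^2T)$ throughout $1<p\le2$. Deep networks are exceptional. For $p<4/3$, one fixed bias-free network loss of depth at least three already attains the worst-case rate $\min\{1,T^{3/p-5/2}\}$.

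## 1 Introduction

Heavy-tailed gradient noise is a standard explanation for the success of Adam (Zhang et al., 2020), and whether Adam tolerates such noise has been posed as an open problem (Yu et al., 2026). A recent paper, cited here as [HTA], determines the worst case for $\beta_2=1-1/T$. Up to logarithms, the best constant stepsize gives the rate

$$\min\big\{1,\ \max\{T^{-(p-1)/p},\,T^{3/p-5/2}\}\big\}$$

for the average squared gradient norm. The second exponent dominates below $p=4/3$ and reaches zero at $p=6/5$.

The construction behind that exponent pushes the iterate up a slope whose length grows with $T$. A training loss does not change with the budget. We therefore ask on which *fixed* objectives the transition occurs.

The answer involves a mechanism that needs no long climb. Admissible noise can raise the denominator of a chosen coordinate to $T^{1/p-1/2}$. By hiding its mean in events that never occur, it can also exert a force of size $M=T^{-(p-1)/p}$. On the saddle $x_1x_2$, let this force slide $x_1$ back and forth along the flat line $x_2=0$, and give $x_2$ the large denominator. One sweep displaces $x_2$ by about $1/(MT^{1/p-1/2})$. The force keeps control while this displacement is at most $M$, that is, when $p\le6/5$. The gradient then has constant size, but it averages to zero and Adam makes no progress.

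We prove that nested cycles of this kind are the only obstruction. The main difficulty is that the coordinates can run on $d$ widely separated time scales. The noise can then inject unbounded energy through the fast coordinates, and the descent inequality says nothing about the slow ones.

- **An exact criterion.** A recursion over coordinates defines $\Theta(f)$. It bounds the limiting risk for every $p>1$, and the bound is attained when the tails are heavy enough.
- **Upper bound for generic objectives.** Under two nondegeneracy conditions, which hold after almost every perturbation, the exponent $3/p-5/2$ disappears. This needs no convexity, clipping, noise symmetry or knowledge of $p$.
- **Lower bound for deep networks.** The worst-case exponent is attained on a fixed network loss, with the standard initial accumulator and any stepsize $\gamma\le1$.

## 2 Problem Setup

We minimize a fixed function $f:\mathbb R^d\to\mathbb R$ using stochastic gradients $g_t=\nabla f(x_t)+\xi_t$. The history before query $t$ is $\mathscr F_{t-1}$, and $\mathbb E_t$ is the conditional expectation given that history.

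### 2.1 Adaptive Moment Estimation (Adam)

We use Adam (Kingma & Ba, 2015) in the form analyzed in [HTA], which has no bias correction. With $m_{-1}=0$ and coordinatewise operations,

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$

$$x_{t+1}=x_t-\lambda_tm_t,\qquad \lambda_t=\frac{\gamma}{\sqrt{v_t}+\epsilon}.$$

### 2.2 Parameter settings

Fix $\beta_1\in[0,1)$, $\epsilon\ge0$ and $v>0$, and set

$$\beta_2=1-\frac1T,\qquad \eta=\gamma\sqrt T,\qquad M=T^{-(p-1)/p}.$$

The *standard accumulator* is $v_{-1}=v\mathbf 1$. Our limit theorems hold for all stepsizes with

$$\eta\log T\to0,\qquad \frac{M\log T}{\eta}\to0. \tag{1}$$

The choice $\gamma=1/(\sqrt T\log^2T)$ satisfies (1) for every $p$.

### 2.3 Technical Assumptions

Fix $R>0$ and let $K=[-2R,2R]^d$.

**Assumption 1 (Smooth and tame).** The function $f$ is $C^2$, its gradient is $L$-Lipschitz, and $f|_K$ is definable in an o-minimal expansion of the real field.

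Every real-analytic or semialgebraic function meets the last requirement.

**Assumption 2 (Confinement).** If $x\in K$ and $|x_i|\ge R$, then $x_i\,\partial_if(x)>0$.

A loss with bounded gradient plus an $\ell_2$ penalty satisfies this for large $R$.

**Assumption 3 (Noise).** For fixed $p\in(1,2]$ and $\sigma>0$, we have $\mathbb E_t\xi_t=0$ and $\mathbb E_t\|\xi_t\|^p\le\sigma^p$.

As in [HTA], the noise law may depend on $T$, on $\gamma$ and on the history.

**Performance measure.** The risk of $f$ is

$$\mathcal R_T(f)=\sup\ \frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2 .$$

The supremum is over admissible noise, over $x_0\in[-R,R]^d$, and over accumulators $v_{-1,i}\in[v,\,vT^{2/p-1}]$. Up to constants, this is the range of accumulators that admissible noise can produce with constant probability during a run. It contains the standard accumulator.

## 3 Main Results

### 3.1 The valley recursion

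Write $x_{>k}=(x_{k+1},\dots,x_d)$ and

$$\Psi(x)=\big(\|\nabla f(x)\|^2,\ \partial_1f(x),\dots,\partial_df(x)\big),$$

with entries indexed by $0,\dots,d$. Think of coordinate $1$ as the fastest and coordinate $d$ as the slowest. We define sets $A_k(x)$ of the time averages of $\Psi$ that the first $k$ coordinates can sustain while the others are frozen.

Start from $\Gamma_0=K$, $V_0(x)=\{x\}$ and $A_0(x)=\{\Psi(x)\}$. For $k=1,\dots,d$, perform three steps.

1. **Balance.** Let $B_k(x)=\{q\in A_{k-1}(x):q_k=0\}$ and $\Gamma_k=\{x\in K:B_k(x)\ne\varnothing\}$.
2. **Connect.** For $x\in\Gamma_k$, the *valley* $V_k(x)$ is the connected component of $x$ in $\{x'\in\Gamma_k:x'_{>k}=x_{>k}\}$.
3. **Mix.** Let $A_k(x)=\operatorname{conv}\bigcup_{x'\in V_k(x)}B_k(x')$ for $x\in\Gamma_k$, and $A_k(x)=\varnothing$ otherwise.

Run this recursion for each of the $d!$ orderings of the coordinates, and define

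$$\Theta(f)=\max_{\text{orderings}}\ \max\{q_0:\ q\in A_d(x),\ x\in K\}. \tag{2}$$

Assumption 2 provides a critical point, so the maximum is over a nonempty set.

For example, suppose $f=x_1x_2$ on $[-1,1]^2\subset K$. The points $(\pm1,0)$ lie in one valley, and their values of $\Psi$ average to $(1,0,0)$. Thus $\Theta(f)\ge1$.

Call the restriction of $f$ obtained by freezing some coordinates a *slice*. Suppose that $\nabla f$ is constant on every connected set of critical points of every slice. Induction then gives $A_k(x)=\{\Psi(x)\}$ on $\Gamma_k=\{\partial_1f=\dots=\partial_kf=0\}$, so $\Theta(f)=0$. This covers every convex $f$. Indeed, if $x$ and $x'$ minimize the same slice, then both minimize $f-\langle\nabla f(x),\cdot\rangle$, and so their gradients agree.

### 3.2 Upper bound

**Theorem 1 (Every tame objective).** Under Assumptions 1–3 and (1), for every $p\in(1,2]$,

$$\limsup_{T\to\infty}\mathcal R_T(f)\le\Theta(f).$$

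If $p>6/5$, then $\mathcal R_T(f)\to0$.

For the standard accumulator, the last statement is due to [HTA].

Call $f$ *regular* if it satisfies the following two conditions.

- **(R1)** Every slice, including $f$ itself, has finitely many critical points in $K$.
- **(R2)** At every critical point of $f$ in $K$, all principal minors of the Hessian are nonzero.

**Theorem 2 (No transition for regular objectives).** Let $f$ be regular, and let Assumptions 1–3 hold with any $p\in(1,2]$. There are $c,C>0$ such that, for all large $T$ and all $0<\eta\le c/\log T$,

$$c\min\Big\{1,\frac{T^{-(p-1)/p}}{\eta}\Big\}\ \le\ \mathcal R_T(f)\ \le\ C\,\frac{T^{-(p-1)/p}\log T}{\eta}.$$

In particular, $\eta=c/\log T$ gives $\mathcal R_T(f)=\mathcal O(T^{-(p-1)/p}\log^2T)$.

The stepsize $\gamma=1/(\sqrt T\log^2T)$ uses no information about $f$ or $p$ and costs one more logarithm.

**Proposition 3 (Almost every objective is regular).** Let $f$ satisfy Assumptions 1 and 2. For a polynomial $\pi$ of degree at most $2d+1$, put

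$$f_\pi=f+\frac{\pi}{(1+\|x\|^2)^{d+1}}.$$

Then $f_\pi$ is regular for all $\pi$ outside a nowhere dense set of Lebesgue measure zero. It satisfies Assumptions 1 and 2 whenever $\pi$ is small.

### 3.3 Lower bound

Put $p_2=6/5$, and $p_d=1+\frac1{2(d+1)^2}$ for $d\neq2$.

**Theorem 4 (The bound is attained).** Under Assumptions 1–3 and (1), if $1<p<p_d$, then $\mathcal R_T(f)\to\Theta(f)$.

**Corollary 5 (Exact criterion).** Let $f$ satisfy Assumptions 1 and 2, and take $\gamma=1/(\sqrt T\log^2T)$. Then $\mathcal R_T(f)\to0$ for every $p\in(1,2]$ if and only if $\Theta(f)=0$. In dimension two, the limit is $\Theta(f)$ for $p<6/5$ and is zero for $p>6/5$.

Theorem 4 uses the freedom to choose the initial accumulator. In the next result, the noise builds the accumulator during the run. Write $x=(u,y)$ with $y=x_d$, and consider the following property.

**(N)** There are $a,e\in\mathbb R^{d-1}$ such that $\nabla f$ vanishes on the $y$-axis and on the segment from $0$ to $(a,0)$. Moreover, $\nabla_uf(a+se,0)=0$ for small $s$, and $\psi(s)=\partial_yf(a+se,0)$ satisfies $\psi'(0)\ne0$.

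Appendix E.3 verifies (N) for every scalar-output network loss

$$f=\sum_j\ell_j\big(W_J\,\phi(W_{J-1}\cdots\phi(W_1\mathbf a_j))\big),\qquad J\ge3, \tag{3}$$

with $\phi,\ell_j\in C^2$, $\phi(0)=0\ne\phi'(0)$ and $\sum_j\ell_j'(0)\mathbf a_j\ne0$. The widths are arbitrary, and $\phi$ may be linear, tanh, GELU or SiLU.

**Theorem 6 (Deep networks attain the worst case).** Let $f\in C^2$ satisfy (N), and let $1<p<4/3$. There are $c>0$ and a point $x^\circ$ with the following property. For all large $T$ and every $0<\gamma\le1$, some $x_0\in\{0,x^\circ\}$ and some admissible noise give, with the standard accumulator,

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2\ge c\min\{1,\,T^{3/p-5/2}\}.$$

Assumptions 1 and 2 are not needed here.

**Comparison of the upper and lower bounds.** The function $1+\sin x_1\sin x_2\sin x_3$ satisfies (N) and the assumptions of [HTA]. On it, Theorem 6 matches the upper bound of [HTA] up to $\log^2T$. At $p=6/5$ the risk of this function stays bounded away from zero, whereas every regular objective has rate $T^{-1/6}$ up to logarithms.

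## 4 Proof Sketch

### 4.1 Upper bound

**Step 1: Remove the noise.** Normalization limits the quadratic variation of the whole run to $\mathcal O(\eta^2\log T)$. Adam therefore stays uniformly close to a slightly disturbed gradient flow. The coordinate rates of this flow are constant on each of $\mathcal O(\log T)$ epochs (Appendix B).

**Step 2: Prove a Sard theorem for valleys.** The objective is constant on each valley. The vectors in $A_k$ act as gradients of that constant value with respect to the slower coordinates (Appendix C.1).

**Step 3: Induct over time scales.** The fast coordinates settle in a valley, and the next group descends its value. In the limit $f$ cannot increase. When it does not decrease, the average of $\Psi$ lies in $A_d$ (Appendix C.2).

**Step 4: Obtain the rate.** Under (R1), the time spent away from critical points is bounded in each epoch. Under (R2), each critical point has a quadratic Lyapunov function whose constants do not depend on the rates (Appendix D).

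### 4.2 Lower bound

**Step 1: Build a cycle.** Reading the recursion from level $d$ downward gives nested loops with a prescribed average of $\Psi$.

**Step 2: Make Adam follow it.** Skewed two-point noise supplies the required force, and its compensating atom is unlikely to appear.

**Step 3: Charge the accumulator.** In a deep network, a shock to one output weight leaves the iterate on a line of critical points. The noise then steers it to a saddle and starts the cycle.

## 5 Related Work

The closest work is [HTA]. We use its momentum identity, its control of the accumulator, and its skewed noise, a device that goes back to Reddi et al. (2018). Guarantees for $p>4/3$ are known for AdaGrad (Liu, 2026a) and for Adam with randomized stepsizes (Liu, 2026b; Pang, 2026). Other analyses add clipping (Chezhegov et al., 2025) or tune a large offset $\epsilon$ to $p$ (Kim & Fan, 2026). The paper [AGN] gives a fixed one-dimensional counterexample for AdaGrad-Norm below $4/3$, in which the iterate travels through a sequence of long intervals. Dereich et al. (2025) study the bias that remains when $\beta_2$ is fixed.

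Several tools come from other areas. Benaïm (1999) excludes recurrence by a Sard condition, and Tadić & Doucet (2017) bound the error of biased gradient methods on one time scale. Averaging fast variables through occupation measures follows Artstein & Vigodner (1996). Our chain rule adapts the stratification arguments of Bolte et al. (2007) and Davis et al. (2020), and Pauwels (2023) proves a related formula for parametric maxima. The graded scaling in Lemma 7 is in the spirit of Fisher & Fuller (1958).

## 6 Conclusion

On a fixed tame and confining objective, heavy tails defeat Adam only through valleys along which a nonzero gradient can average to zero. Generic and convex objectives have no such valleys. Deep networks do, and they realize the worst-case rate.

The constants in Theorem 2 depend on $f$ and come from compactness. The lower bounds use designed noise and special starting states. When $\Theta(f)>0$, the exact limit for $p_d\le p\le6/5$ remains open.

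## References

[AGN] When does AdaGrad-Norm converge under heavy-tailed noise? arXiv:2612.48379.

[HTA] The heavy tail behavior of Adam: Sharp rates and a phase transition at $p=6/5$. arXiv:2612.33258, 2026.

Z. Artstein and A. Vigodner. Singularly perturbed ordinary differential equations with dynamic limits. *Proc. Roy. Soc. Edinburgh A*, 1996.

M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.

S. Chezhegov et al. Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. *ICML*, 2025.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.

S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem. arXiv:2511.06675, 2025.

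L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

M. E. Fisher and A. T. Fuller. On the stabilization of matrices and the convergence of linear iterative processes. *Proc. Cambridge Philos. Soc.*, 1958.

D. Freedman. On tail probabilities for martingales. *Ann. Probab.*, 1975.

J. Kim and C. Fan. Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596, 2026.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. arXiv:2605.18694, 2026a.

Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026b.

Y. Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.

E. Pauwels. Conservative parametric optimality and the ridge method for tame min-max problems. *Set-Valued Var. Anal.*, 2023.

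S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. *ICLR*, 2018.

V. Tadić and A. Doucet. Asymptotic bias of stochastic gradient search. *Ann. Appl. Probab.*, 2017.

D. Yu, H. Tao, Y. Wan, L. Luo, and L. Zhang. Open problem: Is AdamW effective under heavy-tailed noise? arXiv:2606.23676, 2026.

J. Zhang et al. Why are adaptive methods good for attention models? *NeurIPS*, 2020.

## A Notation and Standard Facts

Constants $c,C>0$ may change from line to line. They never depend on $T$, $\gamma$, the initial state or the noise law. We take $T$ large and put $G=\max_K\|\nabla f\|$.

**Martingales.** If $Y_t$ are martingale differences with $|Y_t|\le a$, then (Freedman, 1975)

$$\mathbb P\Big(\exists n:\ \Big|\sum_{t<n}Y_t\Big|\ge u,\ \sum_{t<n}\mathbb E_tY_t^2\le V\Big)\le2e^{-u^2/(2V+2au)}.$$

**Definable sets.** We use the following facts (van den Dries, 1998, Chapters 3, 4, 6 and 7).

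- A definable set has finitely many connected components. Any two points of a component are joined within it by a continuous definable path. The components of the fibers of a definable family form a definable family.
- A definable family of nonempty sets has a definable selection.
- A definable set splits into finitely many $C^1$ cells, on each of which a given definable map is $C^1$. Definable real functions of one variable are piecewise monotone.
- Every point in the closure of a definable set is the limit of a definable curve in that set.
- Projections do not increase dimension. A family with an $m$-dimensional base and fibers of dimension at most $n$ has dimension at most $m+n$. A definable subset of a cell has lower dimension if and only if its relative interior is empty.

**Disturbed flows.** A *$\delta$-flow* with constant rates $\lambda_1,\dots,\lambda_d>0$ is a Lipschitz path $x(\cdot)$ in $K$ such that

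$$\big|\dot x_i/\lambda_i+\partial_if(x)\big|\le\delta\quad\text{almost everywhere, for every }i.$$

We write $\lambda_{\min}=\min_i\lambda_i$.

## B Reduction to Disturbed Flows

Define, coordinatewise,

$$Q_t=\frac{g_t^2}{Tv_t}\in[0,1],\qquad \bar\lambda_t=\frac{\gamma}{\sqrt{\beta_2v_{t-1}}+\epsilon},\qquad z_t=x_t-\frac{\beta_1}{1-\beta_1}\lambda_{t-1}m_{t-1}.$$

The next lemma is essentially Lemma 1 of [HTA]. We allow nonzero initial momentum for later use.

**Lemma 1 (Pathwise bounds).** In each coordinate, $v_t\ge v_s/4$ and $\lambda_t\le2\lambda_s$ for $-1\le s\le t<T$. Moreover,

$$|\lambda_tg_t|\le\eta\sqrt{Q_t},\qquad 0\le1-\lambda_t/\bar\lambda_t\le Q_t, \tag{4}$$

$$|\lambda_tm_t|\le2\beta_1^{t+1}|\lambda_{-1}m_{-1}|+2(1-\beta_1)\sum_{s=0}^t\beta_1^{t-s}|\lambda_sg_s|, \tag{5}$$

$$z_{t+1}-z_t=-\lambda_tg_t+e_t,\qquad |e_t|\le C|\lambda_{t-1}m_{t-1}|(Q_t+2/T). \tag{6}$$

*Proof.* The first claims follow from $\beta_2^T\ge1/4$. For (4), use $\lambda_t\le\gamma/\sqrt{v_t}$ and $1-\lambda_t/\bar\lambda_t\le1-\sqrt{1-Q_t}$. Expanding $m_t$ gives (5). Substitution gives (6) with $e_t=\frac{\beta_1}{1-\beta_1}(\lambda_{t-1}-\lambda_t)m_{t-1}$. The bound on $e_t$ follows from (4) and $1\le\bar\lambda_t/\lambda_{t-1}\le1+2/T$. ∎

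Let $\tau$ be the minimum of $T$ and the first time $x_t\notin K$. Put

$$\bar Q_t=\mathbb E_tQ_t,\qquad W_t=\max_{s\le t}\max_i\frac1{\bar\lambda_{s,i}},\qquad W=W_{\tau-1}.$$

**Lemma 2 (Bias and fluctuation).** For $t<\tau$,

$$z_{t+1}-z_t=-\bar\lambda_t\big(\nabla f(x_t)+b_t\big)+N_t+e_t,\qquad |b_{t,i}|\le C\bar Q_{t,i}^{(p-1)/p}, \tag{7}$$

where $\mathbb E_tN_t=0$. Also $\mathbb EW\le CTM/\eta$. Outside an event of probability $CT^{-4}$, with sums over $t<\tau$,

$$\sum_{t,i}(Q_{t,i}+\bar Q_{t,i})\le C\log T,\qquad \sum_t\|b_t\|^2\le CTM^2\log T, \tag{8}$$

$$\sum_t\|e_t\|\le C\eta\log T,\qquad \sum_t\big(\|x_t-z_t\|^2+\|z_{t+1}-z_t\|^2\big)\le C\eta^2\log T. \tag{9}$$

For any given predictable vectors $\zeta_t$ with $\|\zeta_t\|\le C$, outside a further event of probability $CT^{-4}$,

$$\max_{n\le\tau}\Big|\sum_{t<n}\langle\zeta_t,N_t\rangle\Big|\le C\eta\log T. \tag{10}$$

*Proof.* Set $b_t=-\mathbb E_t[g_t(1-\lambda_t/\bar\lambda_t)]$ and $N_t=\mathbb E_t[\lambda_tg_t]-\lambda_tg_t$. By (4), Hölder's inequality and $Q_{t,i}\le1$,

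$$|b_{t,i}|\le\mathbb E_t\big[|g_{t,i}|Q_{t,i}\big]\le(G+\sigma)\bar Q_{t,i}^{(p-1)/p}.$$

This proves (7).

Let $\Xi=(T^{-1}\sum_{t<T}\|\xi_t\|^2)^{1/2}$. Since the $\ell_2$ norm is at most the $\ell_p$ norm, $\mathbb E\,\Xi\le\sigma T^{1/p-1/2}$. For $t<\tau$,

$$\sqrt{v_{t,i}}\le C(T^{1/p-1/2}+\Xi).$$

This gives the bound on $\mathbb EW$.

Discard the event $\Xi>T^5$, whose probability is at most $\sigma T^{-4}$. The inequality $Q_t\le\log(v_t/(\beta_2v_{t-1}))$ telescopes to $\sum_tQ_{t,i}\le C\log T$. Since $Q_{t,i}\in[0,1]$, the process

$$\exp\sum_{t<n}\big((1-e^{-1})\bar Q_{t,i}-Q_{t,i}\big)$$

is a supermartingale. Markov's inequality gives the bound on $\sum_t\bar Q_{t,i}$. Concavity of $u^{2(p-1)/p}$ completes (8), and (9) follows from (4)–(6) and Jensen's inequality in (5).

Finally, $|N_{t,i}|\le2\eta$ and $\mathbb E_tN_{t,i}^2\le\eta^2\bar Q_{t,i}$. Freedman's inequality gives (10). ∎

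**Lemma 3 (A nearby flow).** For every $\delta>0$ there are $c,C>0$ such that the following holds when $\eta\le c/\log T$. With probability at least $1-CT^{-4}$:

- $\tau=T$, and there is a piecewise linear path $\tilde x$ with $\|\tilde x(s)-x_t\|\le\delta$ for $s\in[t,t+1]$;
- $[0,T]$ splits at integer times into at most $C\log T$ intervals, called *epochs*;
- on each epoch, $\tilde x$ is a $\delta$-flow whose rates satisfy $|\log(\lambda_i/\bar\lambda_{t,i})|\le\delta$ at every step $t$ of the epoch.

The point $\tilde x(t)$, the current epoch and its rates are $\mathscr F_{t-1}$-measurable. The rates belong to a fixed countable set.

*Proof.* Let $\delta'$ be a sufficiently small multiple of $\min\{\delta,1\}$. Let $b'_t$ retain the entries of $b_t$ of size at most $\delta'$, and set the others to zero. Define

$$\tilde x(0)=x_0,\qquad \tilde x(t+1)=\tilde x(t)-\bar\lambda_t\big(\nabla f(x_t)+b'_t\big),$$

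and interpolate linearly. By (7),

$$|b_{t,i}-b'_{t,i}|\le(\delta')^{-1/(p-1)}|b_{t,i}|^{p/(p-1)}\le C\bar Q_{t,i}.$$

Also $\bar\lambda_{t,i}\le C\gamma$. Hence (7)–(10) give $\|\tilde x(t)-x_t\|\le C\eta\log T\le\delta'$ for $t\le\tau$. Each step of $\tilde x$ has length at most $C\gamma\le\delta'$.

By Assumption 2 and compactness, $|\tilde x_i|$ decreases at any step $t<\tau$ with $|\tilde x_i(t)|\ge R+\delta'$. Thus $|x_{t,i}|\le R+3\delta'<2R$ for all $t\le\tau$, and $\tau=T$.

Each $\log\bar\lambda_{t,i}$ has total increase at most one. Its range is at most $C\log T$, because $\Xi\le T^5$. Its total variation is therefore at most $C\log T$. Begin a new epoch whenever one of these logarithms differs by more than $\delta'$ from its value at the start of the current epoch. For the rates of an epoch, round its initial $\bar\lambda_t$ to the grid $e^{\delta'\mathbb Z}$. Since $\nabla f$ is bounded and Lipschitz on $K$, the disturbance is at most a fixed multiple of $\delta'$. ∎

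## C Disturbed Flows on Tame Objectives

### C.1 Geometry of valleys

Fix an ordering. Three facts follow directly from the definitions. The set $A_k$ is constant on $V_k(x)$. We have $\Gamma_k\subset\Gamma_{k-1}$. For $x\in\Gamma_k$, we have $V_{k-1}(x)\subset V_k(x)$.

**Lemma 4 (Envelope identity).** The graph of $A_k$ is compact and definable, and $f$ is constant on each $V_k(x)$. Along any definable curve $(x(s),q(s))$ in this graph,

$$\frac{d}{ds}f(x(s))=\sum_{i>k}q_i(s)\dot x_i(s) \tag{11}$$

for all but finitely many $s$.

*Proof.* The case $k=0$ is the ordinary chain rule. Assume the lemma for $k-1$. Then the graph of $B_k$ and the set $\Gamma_k$ are compact and definable. By Carathéodory's theorem, every $q\in A_k(x)$ has the form

$$q=\sum_{j=1}^{d+2}\alpha_jq^j,\qquad q^j\in B_k(x^j),\quad x^j\in V_k(x), \tag{12}$$

where $\alpha$ is a probability vector. This proves definability.

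If $x^n\to x$ in $\Gamma_k$, a subsequence of the compact connected sets $V_k(x^n)$ converges in the Hausdorff metric. Its limit is connected, contains $x$, and lies in $\{x'\in\Gamma_k:x'_{>k}=x_{>k}\}$. It is therefore contained in $V_k(x)$. Passing to the limit in (12) proves compactness.

Join two points of $V_k(x)$ by a continuous definable path in that valley, and select $q(s)\in B_k(x(s))$ definably. In (11) at level $k-1$, the term $i=k$ vanishes because $q_k=0$. The other terms vanish because $x_{>k}$ is constant. Thus $f$ is constant on $V_k(x)$.

Finally, select the representation (12) definably along the given curve. Then $f(x^j(s))=f(x(s))$ and $x^j_{>k}(s)=x_{>k}(s)$. The induction hypothesis gives $\frac d{ds}f(x(s))=\sum_{i>k}q^j_i\dot x_i$ for each $j$. Averaging with the weights $\alpha_j$ proves (11). ∎

Let $\Sigma_k=\{(x_{>k},f(x)):x\in\Gamma_k\}$, which is compact. Say that $q$ *lies over* $(y,c)$ if $q\in A_k(x)$ for some $x$ with $(x_{>k},f(x))=(y,c)$.

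**Lemma 5 (Chain rule).** Let $y$ be Lipschitz on $[0,1]$. Let $c$ be right-continuous with left limits and only downward jumps. Suppose that $(y(s),c(s))\in\Sigma_k$ for all $s<1$, and that a bounded measurable $q(s)$ lies over this point for almost every $s$. Then

$$c(1-)-c(0)\le\int_0^1\sum_{i>k}q_i(s)\dot y_i(s)\,ds.$$

*Proof.* First, each $(y_0,c_0)\in\Sigma_k$ has a neighborhood in $\Sigma_k$ on which

$$|c-c_0|\le G\|y-y_0\|_1. \tag{13}$$

Otherwise some definable curve converging to $(y_0,c_0)$ violates (13) at every point. Lift it definably to the graph of $A_k$. By (11), $|\dot c|\le G\|\dot y\|_1$ along this curve. Its coordinates are monotone near the endpoint, so integration gives (13), a contradiction.

By (13) and right continuity, the upper right Dini derivative of $c(s)$ is bounded above everywhere. As all jumps are downward, $c(s)-Cs$ is nonincreasing for a suitable $C$. Hence $c$ is differentiable almost everywhere, and $c(1-)-c(0)\le\int_0^1\dot c$.

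Next, $\Sigma_k$ has a finite partition into $C^1$ cells such that

$$\dot c=\sum_{i>k}q_i\dot y_i \tag{14}$$

for every tangent vector $(\dot y,\dot c)$ to a cell and every $q$ lying over its base point. To see this, take any cell decomposition. Within a cell, the set of points where (14) can fail is definable. If it had interior, we could select a violating pair $(x,q)$ that is $C^1$ on an open subset. A definable curve in a violating direction would then contradict (11). So the exceptional set has lower dimension, and we repeat the argument on it.

For almost every $s$, the path $(y,c)$ is differentiable at $s$, and $s$ is not isolated among the times spent in its current cell. The derivative is then tangent to that cell. Equation (14) applies and completes the proof. ∎

### C.2 Induction over time scales

Consider rate vectors with $\lambda_1^n\ge\dots\ge\lambda_d^n$ whose consecutive ratios converge. Every sequence has this form after passing to a subsequence and reordering coordinates. Call $k$ a *break* if $k\in\{0,d\}$ or $\lambda^n_{k+1}/\lambda^n_k\to0$. Put $\lambda^n_0=\infty$.

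**Proposition 7 (Limits of disturbed flows).** Let $k$ be a break. Let $x^n:[0,t_n]\to K$ be $\delta_n$-flows with rates $\lambda^n$, where $\delta_n\to0$. Suppose that $x^n_{>k}$ converges uniformly to a constant, and that

$$x^n(0)\to a,\qquad x^n(t_n)\to a',\qquad \frac1{t_n}\int_0^{t_n}\Psi(x^n)\to\bar q.$$

Then:

1. $f(a')\le f(a)$.
2. If $f(a')=f(a)$, then $a\in\Gamma_j$ and $a'\in V_j(a)$ for some $j\le k$.
3. If $f(a')=f(a)$ and $\liminf\lambda^n_kt_n>0$, then $\bar q\in A_k(a)$.

*Proof.* The case $k=0$ is immediate. Assume the result for a break $k$, and let $k'$ be the next break. Rescale time so that $\lambda^n_{k'}=1$. The rates with $k<i\le k'$ then have finite positive limits, while $\lambda^n_k\to\infty$. We pass to subsequences freely and distinguish three cases.

*Case 1: $t_n\to0$.* Now $x^n_{>k}$ also converges uniformly to a constant. The induction hypothesis gives assertions 1 and 2. Assertion 3 is vacuous.

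*Case 2: $t_n$ has a finite positive limit.* Rescale again so that $t_n=1$, and let $\mu_i>0$ be the limiting rates for $k<i\le k'$. Along a subsequence, $x^n_{>k}\to y$ uniformly and $\Psi(x^n)\to q$ weakly-$*$ in $L^\infty$. The path $y$ is Lipschitz, and

$$\dot y_i=-\mu_iq_i\quad(k<i\le k'),\qquad \dot y_i=0\quad(i>k'). \tag{15}$$

Write $c_n=f(x^n)$. Case 1 and compactness show that, for each $\varepsilon>0$, there is $h>0$ such that

$$c_n(s')\le c_n(s)+\varepsilon\qquad(0\le s'-s\le h,\ n\text{ large}). \tag{16}$$

Choose a subsequence on which $c_n$ converges at all rational times. By (16), the limit has one-sided limits everywhere along the rationals. Let $c$ be its right-continuous version. Again by (16), its jumps are downward, $c(0)\le f(a)$, and $f(a')\le c(1-)$. At a continuity point $s\in(0,1)$, (16) also gives $c_n(s_n)\to c(s)$ whenever $s_n\to s$.

Let $s$ be such a continuity point and also a Lebesgue point of $q$. The primitives of $\Psi(x^n)$ converge uniformly. We may therefore choose $h_n\to0$ so slowly that

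$$\lambda^n_kh_n\to\infty,\qquad \frac1{h_n}\int_s^{s+h_n}\Psi(x^n)\to q(s).$$

The induction hypothesis on $[s,s+h_n]$ shows that $q(s)$ lies over $(y(s),c(s))$. These times have full measure. Right continuity and compactness then give $(y(s),c(s))\in\Sigma_k$ for every $s<1$. Lemma 5 and (15) yield

$$f(a')\le f(a)-\int_0^1\sum_{k<i\le k'}\mu_iq_i^2\,ds.$$

This proves assertion 1.

If $f(a')=f(a)$, then $y$ is constant and $\bar q_i=0$ for $k<i\le k'$. The induction hypothesis now applies to the whole interval. It gives assertion 2 and $\bar q\in A_k(a)$. Since $B_i(a)\subset A_i(a)$, we obtain successively $\bar q\in A_{k+1}(a),\dots,\bar q\in A_{k'}(a)$.

*Case 3: $t_n\to\infty$.* The compact set $Z=\{x\in\Gamma_{k'}:x_{>k'}=a_{>k'}\}$ has finitely many components. By Lemma 4, $f(Z)$ is finite. Cut $[0,t_n]$ into pieces with lengths in $[1,2]$.

Suppose that $f(a')>f(a)$, and choose a value $c\notin f(Z)$ strictly between them. For large $n$, some piece starts with $f\le c$ and ends with $f\ge c$. By Case 2, both limiting endpoints have value $c$, and the first lies in $Z$. This contradiction proves assertion 1.

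Now let $f(a')=f(a)$. Assertion 1, applied to initial and final subintervals, shows that $f(x^n)\to f(a)$ uniformly. For any times $s_n$, apply Case 2 to the pieces containing them. The starting points of these pieces converge to some $x\in Z$, and their averages of $\Psi$ converge to a point of $A_{k'}(x)$. By assertion 2 in Cases 1 and 2, the limit of $x^n(s_n)$ lies in $V_{k'}(x)$.

Thus the whole path approaches $Z$ uniformly. By continuity it approaches a single component, which is $V_{k'}(a)$. This proves assertion 2. The averages over all pieces approach the compact convex set $A_{k'}(a)$ uniformly, which proves assertion 3. ∎

**Lemma 6 (Estimates uniform in the rates).**

(a) For every $\varepsilon>0$ there are $\delta,C>0$ such that every $\delta$-flow, with any rates, satisfies

$$\int_0^t\|\nabla f(x(s))\|^2ds\le(\Theta(f)+\varepsilon)\,t+C/\lambda_{\min}.$$

(b) Assume (R1). For every $r>0$ there are $\rho\in(0,r)$ and $\delta,C>0$ such that every $\delta$-flow has two properties. If $s<s'$ and $\|x(s')-x(s)\|\le\rho$, then the flow stays within $r$ of $x(s)$ on $[s,s']$. The total time it spends at distance at least $r$ from the critical points is at most $C/\lambda_{\min}$.

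*Proof.* (a) There is $\kappa>0$ with the following property for all small $\delta$. On any interval of length $1/\lambda_{\min}$ over which $f$ drops by at most $\kappa$, the mean of $\|\nabla f\|^2$ is at most $\Theta(f)+\varepsilon/2$. Otherwise a sequence of counterexamples would contradict Proposition 7 with $k=d$.

By assertion 1, we may reduce $\delta$ so that $f$ never rises by more than $\kappa'=\kappa\varepsilon/(2G^2)$. Among $n$ consecutive intervals, at most $(\max_Kf-\min_Kf+n\kappa')/\kappa$ then have a drop larger than $\kappa$. Bound the integrand by $G^2$ on these intervals and on the final incomplete one.

(b) Under (R1), all valleys are points and $\Gamma_d$ is the critical set. Consider a sequence of flows with $\delta_n\to0$ whose two endpoints converge to the same point $a$. By assertion 1, every limit of intermediate points has value $f(a)$. By assertion 2, it equals $a$. This proves the first property for small $\rho$ and $\delta$.

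If the durations are at least $1/\lambda_{\min}$, assertion 3 shows that $a$ is critical. After reducing $\rho$ and $\delta$, a flow that is at distance at least $r$ from the critical set therefore cannot be within $\rho$ of the same position a time $1/\lambda_{\min}$ or more later. Covering $K$ by finitely many sets of diameter $\rho$ gives the second property. ∎

## D Proofs of the Upper Bounds

By (4) and (5), every path satisfies $\|x_t-x_0\|\le C\eta T$. When $\eta\le1$, this gives $\|\nabla f(x_t)\|^2\le CT^2$. Events of probability $CT^{-4}$ thus contribute at most $CT^{-2}$ to the risk, and we work on the events of Lemmas 2 and 3.

### D.1 Proof of Theorem 1

Fix $\varepsilon>0$, take $\delta$ small, and apply Lemma 6(a) on each epoch. Since $1/\lambda_{\min}\le CW$,

$$\sum_{t<T}\|\nabla f(x_t)\|^2\le(\Theta(f)+2\varepsilon)T+CW\log T.$$

The bound on $\mathbb EW$ and (1) prove the first claim.

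For the second claim, smoothness gives

$$f(z_{t+1})-f(z_t)\le\langle\nabla f(x_t),z_{t+1}-z_t\rangle+C\big(\|x_t-z_t\|^2+\|z_{t+1}-z_t\|^2\big).$$

Sum over $t$, and use (7)–(10) with $\zeta_t=\nabla f(x_t)\mathbf 1_{\{t<\tau\}}$. Young's inequality yields

$$\sum_{t,i}\bar\lambda_{t,i}\,\partial_if(x_t)^2\le C+C\gamma TM^2\log T.$$

Multiply by $W/T$ and take expectations. This gives $\mathcal R_T(f)\le C(M/\eta+T^{3/p-5/2}\log T)$, which tends to zero for $p>6/5$. ∎

### D.2 Proof of Theorem 2

**Lemma 7 (A uniform Lyapunov function).** Let $H$ be symmetric with nonzero principal minors. There is $\kappa\ge1$ such that every positive diagonal matrix $\Lambda$ admits a symmetric matrix $P$ with

$$\|P\Lambda\|\le\kappa,\qquad z^\top P\Lambda Hz\ge\|z\|^2\quad\text{for all }z.$$

*Proof.* Suppose that a sequence $\Lambda^n$ requires constants tending to infinity. Pass to a subsequence, order the rates, and divide the coordinates into blocks at the breaks. There are scalars $\ell^n_j$ such that the diagonal blocks satisfy $\Lambda^n_j/\ell^n_j\to\bar\Lambda_j\succ0$, with $\ell^n_{j+1}/\ell^n_j\to0$.

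The hypothesis gives $H=UDU^\top$, where $U$ is block unit lower triangular and $D$ is block diagonal, symmetric and invertible. Put $E=\operatorname{diag}(\nu^j\bar\Lambda_j^{-1})$. Multiply $EU^\top$ on both sides by $\operatorname{diag}(\nu^{-j/2})$. The diagonal blocks become $\bar\Lambda_j^{-1}$, and the other blocks are $\mathcal O(\nu^{-1/2})$. For a large fixed $\nu$, it follows that $z^\top EU^\top z\ge2\|z\|^2$.

The matrix $F=ED^{-1}U^{-1}$ is block lower triangular, and $FH=EU^\top$. Define symmetric matrices $P^n$ by

$$P^n_{jj}=\frac{\nu^j}{\ell^n_j}\bar\Lambda_j^{-1}D_j^{-1}\bar\Lambda_j^{-1},\qquad P^n_{jk}=(P^n_{kj})^\top=F_{jk}(\Lambda^n_k)^{-1}\quad(j>k).$$

The diagonal and lower blocks of $P^n\Lambda^n$ converge to those of $F$. Its upper blocks tend to zero, because $\ell_j^n/\ell_k^n\to0$ for $j>k$. Thus $P^n\Lambda^n\to F$, a contradiction. ∎

*Proof of Theorem 2.* Choose $\kappa$ from Lemma 7 for all of the finitely many critical points. Choose $r$ so that the balls of radius $3r$ about them are disjoint, and so that

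$$\|\nabla f(x^*+z)-\nabla^2f(x^*)z\|\le\frac{\|z\|}{8\kappa}\qquad(\|z\|\le3r)$$

at each critical point $x^*$. Take $\rho$ from Lemma 6(b). Then apply Lemma 3 with $\delta$ sufficiently small.

For each epoch and each $x^*$, define an *active interval*. It begins at the first step of the epoch with $\|\tilde x(t)-x^*\|\le\rho/2$. It ends when this distance first exceeds $2r$, when the epoch ends, or at $\tau$. Membership in an active interval is predictable.

By the first property in Lemma 6(b), this interval contains every step of the epoch with $\|\tilde x(t)-x^*\|\le\rho/2$. By the second property, used with radius $\rho/4$, there are at most $CW\log T$ inactive steps in the whole run.

On an active interval, let $\Lambda$ be the diagonal matrix of epoch rates. Let $H=\nabla^2f(x^*)$, and take $P$ from Lemma 7. This choice is measurable because the rates range over a countable set, and $\|P\|\le CW_t$. Put $\hat z_t=z_t-x^*$. For small $\delta$ and large $T$, (7) becomes

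$$\hat z_{t+1}-\hat z_t=-\Lambda(H\hat z_t+n_t)+N_t+e_t,\qquad \|n_t\|\le\frac{\|\hat z_t\|}{4\kappa}+C\|x_t-z_t\|+C\|b_t\|.$$

For $\Phi(z)=\frac12z^\top Pz$, Lemma 7 and Young's inequality give

$$\begin{aligned}\Phi(\hat z_{t+1})-\Phi(\hat z_t)\le{}&-\tfrac12\|\hat z_t\|^2+C\|x_t-z_t\|^2+C\|b_t\|^2\\&+\hat z_t^\top PN_t+CW\big(\|e_t\|+\|z_{t+1}-z_t\|^2\big).\end{aligned}$$

Sum over all active intervals. The boundary terms total at most $CW\log T$.

For the martingale term, apply (10) with $\zeta_t=P\hat z_t/W_t$ on active steps and $\zeta_t=0$ otherwise. Since $W_t$ is nondecreasing, summation by parts bounds this term by $CW\eta\log T$. Equations (8) and (9) control the remaining terms.

On active steps, $\|\nabla f(x_t)\|\le L(\|\hat z_t\|+\|x_t-z_t\|)$. Therefore

$$\sum_{t<T}\|\nabla f(x_t)\|^2\le CW\log T+CTM^2\log T.$$

Taking expectations proves the upper bound.

For the lower bound, use zero noise, a noncritical initial point, and $v_{-1}=vT^{2/p-1}\mathbf 1$. While the iterate is in $K$, each step has length at most $C\eta/(TM)$. The gradient thus stays bounded away from zero for at least $\min\{T,cTM/\eta\}$ steps. ∎

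### D.3 Proof of Proposition 3

Let $m$ be the dimension of the space of polynomials. The values and gradients of $f_\pi$ at $d+1$ distinct points $x^0,\dots,x^d$ can be prescribed independently. Indeed, one may use affine multiples of $\prod_{k\ne j}\|x-x^k\|^2$, which have degree at most $2d+1$.

Suppose that a slice with $s\ge1$ free coordinates has infinitely many critical points in $K$. Its critical set contains a definable arc, on which $f_\pi$ is constant. The slice therefore has $d+1$ distinct critical points with equal values.

Tuples of $d+1$ points in a common slice depend on $(d+1)s+d-s$ parameters. For each tuple, criticality and equality of values impose $(d+1)s+d$ independent affine conditions on $\pi$. Hence the set of $\pi$ violating (R1) has dimension at most $m-1$.

At each fixed $x$, the affine map from $\pi$ to the gradient and Hessian of $f_\pi$ is surjective. Vanishing of the gradient and of one principal minor has codimension $d+1$. Letting $x$ vary shows that the set of $\pi$ violating (R2) also has dimension at most $m-1$.

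A definable set of lower dimension is nowhere dense and has measure zero. The perturbation is semialgebraic and has bounded derivatives, so Assumption 1 is preserved. By compactness, Assumption 2 is preserved for small $\pi$. ∎

## E Proofs of the Constructive Lower Bounds

### E.1 Making Adam follow a path

**Lemma 8 (Tracking).** Let $\gamma\le1$, let $\delta$ be small, and let $f$ be $L$-smooth. Let $X$ be a Lipschitz path along which $\|\nabla f\|\le C_0$. Suppose that $w_i\ge\sqrt v/2$ and

$$|\dot X_i|\le\delta,\qquad |w_i\dot X_i+\partial_if(X)|\le\delta\quad\text{almost everywhere}. \tag{17}$$

Start Adam with $x_0=X(0)$, $v_{-1,i}=w_i^2$ and $|\lambda_{-1,i}m_{-1,i}|\le\gamma\delta$. Put

$$\theta_t=\gamma\sum_{s<t}\beta_2^{-(s+1)/2}.$$

There is admissible noise such that, with probability at least $1-C(\delta/M)^{p/(p-1)}$, we have $\|x_t-X(\theta_t)\|\le C\delta$ for all $t\le T$.

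*Proof.* Work in one coordinate, and let $u_t$ be the mean of $-\dot X$ over $[\theta_t,\theta_{t+1}]$. Choose $g_t$ recursively so that

$$-\lambda_tg_t=X(\theta_{t+1})-X(\theta_t).$$

This is possible because $g_t\mapsto\lambda_tg_t$ is a bijection onto $(-\eta,\eta)$, and the right side has size at most $2\gamma\delta$. With $\tilde v_t=\beta_2^{-(t+1)}v_t$, the choice reads

$$g_t=u_t\big(\sqrt{\tilde v_t}+\beta_2^{-(t+1)/2}\epsilon\big).$$

Hence $0\le\tilde v_t-\tilde v_{t-1}\le C\delta^2\tilde v_t/T$. It follows that $w^2\le\tilde v_t\le(1+C\delta^2)w^2$ and $Q_t\le C/T$. Since $w|u_t|\le C_0+\delta$, we obtain $|g_t-wu_t|\le C\delta$.

By (5), $|\lambda_tm_t|\le C\gamma\delta$. By (6), $\sum_t|e_t|\le C\gamma\delta$. Therefore $\|x_t-X(\theta_t)\|\le C\gamma\delta$. Smoothness and (17) now show that the required noise $\xi_t^*=g_t-\nabla f(x_t)$ has norm at most $C\delta$.

Let $\xi_t=\xi_t^*$ with probability $1-\rho$, and let $\xi_t=-(1/\rho-1)\xi_t^*$ otherwise, independently over $t$. This noise is centered, and its $p$-th moment is at most $2\rho^{1-p}(C\delta)^p$. It is admissible for $\rho=C'\delta^{p/(p-1)}$ with $C'$ large. A union bound finishes the proof, because $M^{p/(p-1)}=1/T$. ∎

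Suppose also that $X$ is periodic with period $P=o(\gamma T)$, and that $\delta\to0$. The increments $\theta_{t+1}-\theta_t$ are monotone and lie in $[\gamma,2\gamma]$. Summation by parts gives, on the tracking event,

$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|^2=\frac1P\int_0^P\|\nabla f(X)\|^2+\mathcal O\Big(\delta+\frac P{\gamma T}\Big). \tag{18}$$

### E.2 Proof of Theorem 4

By Theorem 1, only the lower bound remains, and we may assume $\Theta(f)>0$. Fix a maximizing ordering and put $\delta=M/\log T$.

Every $q\in A_{k-1}(x)$ is an average of $\Psi$ over points whose $k$-th coordinate is $x_k$. Assumption 2 therefore shows that the compact set $\Gamma_d$ lies in $(-R,R)^d$. The paths below stay within $C\delta$ of $\Gamma_d$, so their initial points are allowed.

**General dimension.** Set

$$m=\lceil1/\delta\rceil,\qquad n=m^{d+1},\qquad P_0=1,\qquad w_k=mP_{k-1},\qquad P_k=nw_k.$$

We claim that every $q\in A_k(x)$ is represented by a step function $Y:[0,P_k]\to V_k(x)$ with three properties:

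- $Y=x$ near both endpoints;
- the mean of $\Psi(Y)$ is within $C\delta$ of $q$;
- for $i\le k$ and $0\le s'-s\le w_i$,

$$|Y_i(s')-Y_i(s)|+\frac1{w_i}\Big|\int_s^{s'}\partial_if(Y)\Big|\le C\delta. \tag{19}$$

The constants are uniform in $(x,q)$. For $k=0$, take the constant path.

For the induction step, write $q$ as in (12). Any two points of a connected subset of $K$ are joined by a chain in that subset with steps at most $\delta$ and with at most $Cm^d$ points. Indeed, a shortest such chain visits each set of diameter $\delta$ at most twice.

Take a closed chain of this kind in $V_k(x)$ that starts at $x$ and passes through every $x^j$. Label each point $x'$ by a vector in $B_k(x')$. Insert repetitions of the pairs $(x^j,q^j)$, in proportions $\alpha_j$ up to rounding, until the chain has $n$ terms. The mean label is then within $C/m$ of $q$.

For each labeled point, run its loop from level $k-1$ exactly $m$ times. Concatenate the results. The first two properties follow.

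For $i<k$, an interval of length $w_i$ overlaps at most two loops, and consecutive loops are separated by a jump of at most $\delta$. This gives (19) for $i<k$. The coordinate $Y_k$ changes by at most $\delta$ once every $w_k$ time units. Each label has $k$-th entry zero, so each complete loop contributes at most $C\delta P_{k-1}$ to $|\int\partial_kf(Y)|$. Two incomplete loops contribute at most $2GP_{k-1}\le2G\delta w_k$. This gives (19) for $i=k$ and proves the claim.

Apply the claim to a maximizer in (2), and extend $Y$ periodically. Define

$$F_i(s)=Y_i(s)+\frac1{w_i}\int_0^s\partial_if(Y),\qquad X_i(s)=\frac1{w_i}\int_s^{s+w_i}F_i-\frac1{w_i}\int_0^s\partial_if(Y).$$

The path $X$ is Lipschitz and $P_d$-periodic. By (19), $\|X-Y\|\le C\delta$ and

$$w_i\dot X_i+\partial_if(Y)=F_i(s+w_i)-F_i(s)=\mathcal O(\delta).$$

Since $w_i\ge1/\delta$, condition (17) holds with $C\delta$ in place of $\delta$.

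If $p<1+\frac1{2(d+1)^2}$, then $d(d+2)(1-1/p)<1/p-1/2$. Hence

$$w_i\le P_d=m^{d(d+2)}=o(T^{1/p-1/2}).$$

The accumulators $w_i^2$ are therefore allowed, and $P_d=o(\gamma T)$ by (1). Tracking succeeds with probability $1-o(1)$. Equation (18) gives $\liminf\mathcal R_T(f)\ge\Theta(f)$.

**Dimension two.** The maximum in (2) is attained in some $B_2(x)$. So there is a convex combination of values of $\Psi$ on the segment $V_1(x)$ with $q_2=0$ and $q_0=\Theta(f)>0$. Since $\partial_1f=0$ there, $\partial_2f$ takes both signs at the points in this combination.

Fix $\varepsilon>0$. Travel quickly among these points, pause at each in proportion to its weight, and adjust the pauses slightly. This produces a $1$-periodic Lipschitz loop $U$ in the segment with

$$\int_0^1\partial_2f(U)=0,\qquad \int_0^1\|\nabla f(U)\|^2\ge\Theta(f)-\varepsilon.$$

Take $w=(\sqrt v,\delta^{-2})$ and

$$X(\theta)=U(\delta\theta)-\Big(0,\ \delta^2\int_0^\theta\partial_2f(U(\delta s))\,ds\Big).$$

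The correction is $\mathcal O(\delta)$, so (17) holds with $C\delta$. For $p<6/5$, we have $\delta^{-2}=o(T^{1/p-1/2})$. Thus the accumulators are allowed, and the period $1/\delta$ is $o(\gamma T)$. Apply Lemma 8 and (18), and then let $\varepsilon\to0$. ∎

Corollary 5 follows from Theorems 1 and 4.

### E.3 Proof of Theorem 6

**Verification of (N).** The output of the network in (3) vanishes whenever one layer is zero. Every point with two zero layers is therefore critical.

Let $y$ be the first entry of $W_J$. Let $a$ have $(W_l)_{11}=1$ for $1<l<J$, and all other entries zero. Since $J\ge3$, the $y$-axis and the segment from $0$ to $(a,0)$ are critical.

Let $e$ place $\mathbf c=\sum_j\ell_j'(0)\mathbf a_j$ in the first row of $W_1$. At $(a+se,0)$, the output layer is zero and only the first neuron of each hidden layer can be nonzero. Hence $\nabla_uf=0$ there, and $\psi'(0)=\phi'(0)^{J-1}\|\mathbf c\|^2\ne0$.

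For $1+\sin x_1\sin x_2\sin x_3$, take $a=(0,1)$ and $e=(1,0)$.

We now prove the theorem, with a large constant $C_1$ separating two ranges of stepsizes.

**Stepsizes $C_1T^{-1/p}\le\gamma\le1$.** Start at the origin, and put $\delta=\kappa M$ for a small constant $\kappa$. Let $Z=\delta T/32$. In coordinate $y$, use noise equal to $\pm Z$ with probability $1/(2T)$ each, and zero otherwise. Stop using it after the first shock or after $\lfloor T/8\rfloor$ steps. This noise is admissible for small $\kappa$, and a shock occurs with probability at least $1/10$.

Condition on a shock, and use no further noise until step $\lceil T/4\rceil$. The iterate stays on the $y$-axis. By (4) and (5), at that step $|y|\le2\eta$ and $|\lambda m|\le2\eta\beta_1^{T/8-1}\le\gamma\delta$. The square roots of the accumulators satisfy

$$w:=w_d\in\Big[\frac Z{2\sqrt T},\frac{2Z}{\sqrt T}\Big],\qquad w_i\in[\sqrt v/2,\sqrt v]\quad(i<d).$$

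In particular, $w\to\infty$.

Choose $h_0>0$ so that $\psi$ has a Lipschitz local inverse on $[-h_0,h_0]$, with values in the range covered by (N). Put

$$h=\min\{h_0,\delta\sqrt w\},\qquad \omega=\delta/h.$$

Then $h/\delta\to\infty$ and $h^2\ge c\min\{1,T^{3/p-5/2}\}$. Define a path $X$ in three parts.

1. Return along the $y$-axis to the origin at speed $\delta/w$. This takes time at most $2\eta w/\delta\le\gamma T/8$.
2. Move along the segment to $(a,0)$ at speed $\delta$. This takes time at most $\gamma T/8$ if $C_1$ is large.
3. With $\theta$ measured from the start of this part, follow

$$X(\theta)=\Big(a+\psi^{-1}(h\sin\omega\theta)\,e,\ -\frac h{w\omega}(1-\cos\omega\theta)\Big).$$

The gradient vanishes on the first two parts. On the third, $|X_d|\le2h^2/(w\delta)\le2\delta$, and so

$$\nabla f(X)=(0,\,h\sin\omega\theta)+\mathcal O(\delta).$$

Also $w\dot X_d=-h\sin\omega\theta$ and $\|\dot X\|\le C\delta$. Thus (17) holds with $C\delta$, where $C$ does not depend on $\kappa$.

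Apply Lemma 8 to the remaining steps. Its proof uses smoothness only to compare $\nabla f(x_t)$ with $\nabla f(X)$. During the first part, the chosen gradients have zero $u$-component. Both points then lie on the $y$-axis, where the gradient vanishes. The other two parts lie in a fixed compact set, so $f\in C^2$ suffices.

For small $\kappa$, tracking succeeds with probability at least $1/2$. The third part occupies at least $T/3$ steps. For large $C_1$, its period $2\pi h/\delta$ is at most $\gamma T/8$. Its phase advances by between $\omega\gamma$ and $2\omega\gamma=o(1)$ per step. Hence $\|\nabla f(x_t)\|\ge h/2$ during a fixed fraction of the run, which proves the bound.

**Stepsizes $\gamma<C_1T^{-1/p}$.** Start at a noncritical point $x^\circ$. Fix a ball about it on which the gradient is bounded above and away from zero. Independently at each step $t$, with probability $\rho_t=2/(t+2)$, use the shock

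$$\xi_t=\pm\sigma d^{-1/2}\rho_t^{-1/p}\mathbf 1$$

with a fair sign. Otherwise use zero noise. This is admissible.

Let $k_t\le t$ be the time of the latest shock. Then

$$\mathbb P(k_t=k)=\frac{2(k+1)}{(t+1)(t+2)},\qquad \mathbb E(k_t+1)^{-1/p}\le2(t+1)^{-1/p}.$$

Before the iterate leaves the ball,

$$Tv_{t,i}\ge\tfrac14\big(Tv+g_{k_t,i}^2\big)\ge c(k_t+1)^{2/p}.$$

So $|\lambda_{t,i}g_{t,i}|\le C\eta(k_t+1)^{-1/p}$ on steps without a shock, and it is at most $\eta$ on the others. By (5), the expected path length up to exit or time $T$ is at most

$$C\eta\big(\log T+T^{1-1/p}\big)\le CT^{3/2-2/p}.$$

This tends to zero because $p<4/3$. With probability $1-o(1)$ the iterate never leaves the ball, and the expected average squared gradient norm is bounded below by a positive constant. ∎
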